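# Betting with Simulators That Have Seen the Test Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a robot is certified by replaying logged trials and betting on each outcome with advice from a bank of simulators. Now suppose the simulators were calibrated on that same log, and may even have memorized it. The usual coverage proof no longer applies. This paper determines what survives when the log is shuffled after calibration, with three contributions. (i) If $T$ of $N$ trials are replayed, every betting rule of nominal level $\alpha$ has error at most $\alpha+\sqrt{\alpha(1-\alpha)T/(N-T+1)}$, for every distribution and every calibration. (ii) The limiting worst-case error is found exactly. It is the same for all nondegenerate distributions, and knowing the whole log is no more harmful than knowing its mean. (iii) If the whole log is replayed, a calibrated bank can make the algorithm of Chen and Weng reject the true mean with probability tending to one. Weighting the simulators by their wealth instead keeps the error at $O(\alpha\log^2(1/\alpha))$, for any log length and any bank.

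**Notation:** $\Phi$ and $\varphi$ are the standard normal distribution function and density. $G$ and $H$ are independent standard normal variables. For $\alpha\in(0,1)$, we write $\ell=\log(1/\alpha)$.

## I. Introduction

A simulator is most useful when it has been fitted to the real system. Real trials are scarce, so the trials used for fitting may be the ones later used for certification. With a public dataset and a third-party simulator, the evaluator may be unable to rule this out. **This paper asks how much coverage a betting certificate can lose when its simulators were built from the trials it certifies.**

Formally, trials $x$ are drawn i.i.d. from $P$ and scored by $y=\psi(x)\in[0,1]$. The score has mean $\mu^*\in(0,1)$ and variance $\sigma^2$.

### A. Betting certificates (simulators fixed in advance)

For each candidate mean $\mu$, a bettor chooses a stake $\lambda_t(\mu)\in I(\mu)=[-\frac1{1-\mu},\frac1\mu]$ before seeing $y_t$ [2]. The wealth and the certificate are

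$$
M_t(\mu)=\prod_{i\le t}\big[1+\lambda_i(\mu)(y_i-\mu)\big],\qquad
\mathcal C_t=\operatorname{hull}\Big\{\mu:\max_{s\le t}M_s(\mu)<1/\alpha\Big\},\tag{1}
$$

where the hull is a closed interval. The *miscoverage* $\mathbb P(\exists t\le T:\mu^*\notin\mathcal C_t)$ is at most the probability of rejecting the true mean,

$$
p=\mathbb P(A),\qquad A=\Big\{\max_{t\le T}M_t(\mu^*)\ge1/\alpha\Big\}.
$$

Chen and Weng [1] obtain the stakes from $K$ simulators with moments $(\mu_k,\sigma_k^2)$. Their rule, called *CW* below, assigns trust $\pi_t^k\propto\prod_{i<t}\mathcal N(y_i;\mu_k,\sigma_k^2)^\eta$. It forms $m_t=\sum_k\pi_t^k\mu_k$ and $v_t=\sum_k\pi_t^k\sigma_k^2$, and stakes

$$
\frac{\kappa(m_t-\mu)}{v_t+(m_t-\mu)^2},\quad\text{clipped to }(1-\delta)I(\mu).\tag{2}
$$

Here $\eta>0$, $\kappa\in(0,1]$ and $\delta\in(0,1)$. Ville's inequality [3] gives $p\le\alpha$ for any bank chosen independently of the trials.

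### B. Betting certificates (simulators that have seen the data)

The closest results concern a *constant* stake chosen in hindsight. Ming et al. [4, Theorem 3.3], settling conjectures of Wang–Zhao and Gaffke, proved that independent nonnegative $E_i$ with means at most one satisfy

$$
\mathbb P\Big(\sup_{s\in[0,1]}\prod_{i\le n}(1-s+sE_i)\ge u\Big)\le1/u,\qquad u>0.\tag{3}
$$

This covers one fixed round. Universal-portfolio regret bounds [5]–[7] cover all rounds up to $N$, with error $2\sqrt{N+1}\,\alpha$, and other priors give iterated-logarithm refinements [7], [8]. No bound that maximizes over both the round and the stake can be uniform in $N$, by the law of the iterated logarithm. These results also do not cover time-varying stakes such as (2).

General tools for data reuse do not settle the question. Max-information [9] is infinite here when $P$ has no atoms. Catoni's exchangeable priors [10] share the idea of permitting any dependence on an unordered sample, but they are used to compare a sample with a shadow sample. Betting without replacement [2] modifies the bets and certifies the mean of the log, rather than $\mu^*$.

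Our viewpoint comes from insider trading, where a change of measure makes the market fair for an informed trader [11]. The trader's best chance of reaching a target is then a Neyman–Pearson problem [12], [13]. The Gaussian limit problem in Theorem 2 is an instance of the one solved by Klusik et al. [13]. That theory requires the conditional law of the inside information to be equivalent to its unconditional law. For a memorized log of continuous outcomes, this fails after one round. Lemma 1 supplies a replacement.

## II. Main Method

Section II-A states the protocol. Section II-B bounds its error at every sample size, and Section II-C finds the limiting worst case. Section II-D treats the replay of the whole log. All proofs are in the supplementary material.

### A. Calibrate, shuffle, replay

> **Algorithm 1: Certification from a reused log**
>
> 1. **Given:** a log of $N$ i.i.d. trials, $1\le T\le N$, and $\alpha$.
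> 2. Build the simulators and the betting rule from the log in any way, and freeze them.
> 3. Shuffle the log uniformly with fresh randomness. Call the result $x_1,\dots,x_N$.
> 4. **For** $t=1,\dots,T$: place the stakes, reveal $x_t$, and update (1).
> 5. **Output:** $\{\mathcal C_t\}_{t\le T}$.

Let $\mathcal G_0$ be generated by the entire unshuffled log and any randomness used in line 2. Let $\mathcal G_t$ also record which trials were replayed in rounds $1,\dots,t$, in order. A *calibrated rule* is any choice of $\mathcal G_{t-1}$-measurable stakes $\lambda_t(\mu)\in I(\mu)$. This includes CW with its bank and all its hyperparameters tuned on the log. The *reuse ratio* is

$$
\rho=\frac{T}{N-T+1}.
$$

### B. The coverage guarantee

Write $z_i=y_i-\mu^*$, $I=I(\mu^*)$ and $M_t=M_t(\mu^*)$. A calibrated rule knows which outcomes remain, so it can count cards, and $M_t$ need not be a supermartingale. Its advantage is controlled by Cover's universal portfolio [5], evaluated on the trials *not yet replayed*:

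$$
f_t(\lambda)=\prod_{i=t+1}^N(1+\lambda z_i),\qquad R_t=(N-t+1)\int_If_t(\lambda)\,d\lambda .
$$

**Lemma 1** [Card-counting compensation]. *For every calibrated rule, $M_tR_t$ is a nonnegative $\mathcal G_t$-supermartingale. The ratio $\Lambda=R_0/R_T$ satisfies*

$$
\mathbb E[\mathbf 1_A/\Lambda\mid\mathcal G_0]\le\alpha,\qquad
\mathbb E[1/\Lambda\mid\mathcal G_0]\le1,\qquad
\mathbb E\Lambda=1+\rho.\tag{4}
$$

For binary outcomes, $1/R_t$ is proportional to a binomial probability, and the lemma reduces to the familiar calculation for a deck of red and black cards [14, Ch. 6]. In general, the bettor knows $N$ arbitrary trial records, yet a one-dimensional integral still controls the advantage.

**Theorem 1** [Coverage under arbitrary calibration]. *For every $P$, every $T\le N$ and every calibrated rule,*

$$
p\le\alpha+\sqrt{\alpha(1-\alpha)\rho}.\tag{5}
$$

*If $\alpha\le1/e$, then also*

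$$
p\le\alpha\,(85\ell^2+10\rho\ell).\tag{6}
$$

**Remark 1** [Safe reuse under Theorem 1]. By (5), even perfect memorization is asymptotically harmless when $T=o(N)$. By (6), replaying a fixed fraction of the log, less than all of it, costs only an additive $O(\log\log(1/\alpha))$ in the log-wealth threshold as $\alpha\to0$. Neither bound depends on the number or complexity of the simulators. The evaluator only needs to control the shuffle.

### C. The exact worst case

**Theorem 2** [Limiting worst-case error]. *Fix $\alpha$ and any $P$ with $\sigma^2>0$. Let $N\to\infty$ with the reuse ratio tending to $\rho\in(0,\infty)$. The suprema over calibrated rules of $p$ and of the miscoverage both converge to*

$$
\beta(\alpha,\rho)=\mathbb P\Big(\big|\Phi(G+2H/\sqrt\rho)-\Phi(G)\big|\le\alpha\Big).\tag{7}
$$

*This value is approached by rules whose calibration uses only the mean of the log. Moreover,*

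$$
\beta(\alpha,\rho)-\alpha\le\varphi\big(\Phi^{-1}(\alpha)\big)\sqrt{2\rho/\pi},\tag{8}
$$

*and the ratio of the two sides tends to one as $\rho\to0$. If instead $T=N$, both suprema converge to one.*

Thus the order $\sqrt\rho$ in (5) cannot be improved. One might hope that CW is too rigid to count cards, since it represents each simulator by two moments. The next result shows otherwise.

**Proposition 1** [Gaussian trust attains the worst case]. *Suppose $y$ has no atoms, and fix any $\eta,\kappa,\delta$. The limits for the supremum of $p$ in Theorem 2, including the limit one for $T=N$, are unchanged when the rule must be CW with a calibrated finite bank.*

The banks in this construction are very large. The proposition concerns rejection of $\mu^*$, and the hull in (1) may still contain a rejected value.

### D. The guarantee when the whole log is replayed

A different trust update prevents this failure. Give simulator $k$ a constant stake $\lambda^k(\mu)\in I(\mu)$, for example (2) evaluated at its own moments. For each candidate, average these stakes with weights proportional to initial trust $\pi^k$ times the wealth each simulator has earned. This *wealth-weighted* rule is the usual mixture strategy [2], [5], with

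$$
M_t(\mu)=\sum_k\pi^k\prod_{i\le t}\big[1+\lambda^k(\mu)(y_i-\mu)\big],\qquad\sum_k\pi^k=1.\tag{9}
$$

**Theorem 3** [Full replay with wealth-weighted trust]. *Let $\alpha\le1/e$. Allow $K$, the weights and the stakes in (9) to depend arbitrarily on the log. For every $P$ and every $T\le N$,*

$$
p\le125\,\alpha\ell^2.
$$

This bound covers all rounds, unlike (3), and it does not grow with $N$, unlike the regret bounds. For $K=1$ it applies to CW itself. In that case two limits can be computed exactly.

**Proposition 2** [One calibrated simulator]. *Consider CW with $K=1$, $\kappa=1$, $\sigma^2>0$ and $T=N\to\infty$. Put $a=\sqrt{2\ell}$ and $g(u)=e^{u^2/2}(1-\Phi(u))$.*

*(i) If the simulator has the empirical mean and variance of the log, then*

$$
p\to\alpha\big[\tfrac12+2g(a)-g(2a)\big]<\alpha .
$$

*(ii) There is another calibration for which*

$$
p\to\mathbb E\min\{1,\alpha e^{G^2/2}\}\ge2\alpha\sqrt{\ell/\pi}.
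$$

**Remark 2** [Safe reuse under Theorem 3 and Proposition 2]. Matching one simulator's moments to the test data needs no asymptotic correction, at any confidence level. Unrestricted calibration does need one. Part (ii) and Theorem 3 show that, for (9), the required addition to the log-wealth threshold has exact order $\log\log(1/\alpha)$ as $\alpha\to0$.

## III. Numerical Illustration

The table evaluates the formulas above, with conservative rounding. No experiments were run.

| Reuse ratio $\rho$ | 0.001 | 0.01 | 0.1 | 1 |
|---|---|---|---|---|
| Finite-sample error bound (5), $\alpha=0.05$ | 0.057 | 0.072 | 0.119 | 0.268 |
| Limiting error bound from (8), $\alpha=0.05$ | 0.053 | 0.059 | 0.077 | 0.133 |
| Nominal $\alpha$ giving 95% coverage by (5) | 0.043 | 0.032 | 0.013 | 0.002 |

For example, suppose 100 trials are drawn from a public log of 10,100 on which the simulators were trained. Running CW at $\alpha=0.032$ gives a valid 95% certificate. For full replay at $\alpha=0.05$, the two limits in Proposition 2 are about $0.035$ and $0.112$.

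The constants in (6) and Theorem 3 are not optimized, and those two bounds are informative only for small $\alpha$.

## IV. Future Work

The best power of $\ell$ in Theorem 3 lies between $1/2$ and $2$ and remains to be determined. It is also open whether Proposition 2(i) has a finite-sample counterpart, and how large a bank must be to produce the failure in Proposition 1.

# Supplementary Material

## V. Proofs

Two descriptions of the replay are used throughout. Unconditionally, $z_1,\dots,z_N$ are i.i.d. with mean zero. Given $\mathcal G_t$, the next trial is uniform among those remaining. The polynomial $f_t$ is $\mathcal G_t$-measurable, positive and log-concave in the interior of $I$, and satisfies $f_t(0)=1$.

### A. Proof of Lemma 1

**Step 1: integrate by parts.** Let $n=N-t\ge1$ and $b=\lambda_{t+1}(\mu^*)$. Let $f_{t,i}$ be $f_t$ with factor $i$ omitted. Since $1+bz_i=(1+\lambda z_i)+(b-\lambda)z_i$,

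$$
\begin{aligned}
\mathbb E[(1+bz_{t+1})R_{t+1}\mid\mathcal G_t]
&=\frac1n\sum_{i>t}(1+bz_i)\,n\int_If_{t,i}\,d\lambda\\
&=\int_I\big[nf_t+(b-\lambda)f_t'\big]\,d\lambda\\
&=(n+1)\int_If_t\,d\lambda+\Big[(b-\lambda)f_t(\lambda)\Big]_{\min I}^{\max I}.
\end{aligned}
$$

The boundary term is nonpositive because $b\in I$ and $f_t\ge0$. The expression is therefore at most $R_t$. Multiplying by $M_t$ proves the supermartingale property.

**Step 2: derive (4).** Step 1 gives $\mathbb E[M_T/\Lambda\mid\mathcal G_0]\le1$ for every calibrated rule. Setting the stakes to zero after the first crossing of $1/\alpha$ gives the first inequality. Setting all stakes to zero gives the second. Finally,

$$
\Lambda=(1+\rho)\,\frac{\int_If_T(\lambda)\prod_{i\le T}(1+\lambda z_i)\,d\lambda}{\int_If_T(\lambda)\,d\lambda}.
$$

Given $z_{T+1},\dots,z_N$, the product has expectation one for each $\lambda$. Hence $\mathbb E\Lambda=1+\rho$. ∎

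### B. Proof of Theorem 1

**Step 1: prove (5).** We may assume $p>\alpha$. Let $q=\mathbb E[\mathbf 1_A/\Lambda]\in(0,\alpha]$. By (4), $\mathbb E[\mathbf 1_{A^c}/\Lambda]\le1-q$. Cauchy–Schwarz on $A$ and on $A^c$ gives

$$
1+\rho=\mathbb E\Lambda\ge\frac{p^2}q+\frac{(1-p)^2}{1-q}
\ge\frac{p^2}\alpha+\frac{(1-p)^2}{1-\alpha}
=1+\frac{(p-\alpha)^2}{\alpha(1-\alpha)}.
$$

The second inequality holds because the expression decreases in $q$ on $(0,p]$. This proves (5).

For (6), we bound $\Lambda$ by a $\mathcal G_0$-measurable variable outside an event of probability $5\alpha$.

**Step 2: choose a scale for the stakes.** Put $h=N-T$ and

$$
D(\lambda)=\mathbb E\frac{(\lambda z_1)^2}{2+\lambda z_1},\qquad\lambda\in I.
$$

This function is continuous and convex, with $D(0)=0$. For $u\ge-1$,

$$
\frac1{1+u/2}=1-\frac u2+\frac{u^2}{2(2+u)},\qquad
\sqrt{1+u}=1+\frac u2-\frac{u^2}{2(1+\sqrt{1+u})^2}.
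$$

Since $(1+\sqrt{1+u})^2\le2(2+u)$, it follows that

$$
\mathbb E(1+\lambda z_1/2)^{-1}\le e^{D(\lambda)/2},\qquad
\mathbb E\sqrt{1+\lambda z_1}\le e^{-D(\lambda)/4}.\tag{10}
$$

Let $J=\{\lambda\in I:(h+1)D(\lambda)\le1\}$. This is a closed interval with zero in its interior. Denote its length by $|J|$.

**Step 3: bound $\int f_T$ from below.** Choose an endpoint $\lambda_0$ of $J$ with $|\lambda_0|\ge|J|/2$. By (10) and Markov's inequality, $f_T(\lambda_0/2)\ge\alpha$ outside an event of probability at most $\sqrt e\,\alpha$. When this holds, log-concavity and $\alpha\le1/e$ give

$$
\int_If_T\ge\frac{|\lambda_0|}2\int_0^1\alpha^s\,ds\ge\frac{|J|}{7\ell}.
$$

**Step 4: bound the tails of $\int f_0$.** Let $\theta=\max\{1,4\ell(h+1)/N\}$ and $J'=I\cap\theta J$. Suppose an endpoint $b$ of $J'$ is interior to $I$. Then $D(b/\theta)=1/(h+1)$, so convexity gives $D(b)\ge4\ell/N$.

By (10), $\mathbb E\sqrt{f_0(b)}\le\alpha$. Thus $f_0(b)\le1/e$ outside an event of probability at most $\sqrt e\,\alpha$. When this holds, log-concavity gives $f_0(sb)\le e^{-s}$ for all $s\ge1$ with $sb\in I$. Treating both endpoints yields $\int_{I\setminus J'}f_0\le\theta|J|/e$.

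**Step 5: combine the bounds.** Outside an event of probability at most $3\sqrt e\,\alpha\le5\alpha$,

$$
\Lambda\le\Gamma:=\frac{7\ell(1+\rho)}{|J|}\Big(\int_{J'}f_0+\frac{\theta|J|}e\Big).
$$

The variable $\Gamma$ is $\mathcal G_0$-measurable. Since $\mathbb Ef_0(\lambda)=1$ and $\theta(1+\rho)=\max\{1+\rho,\,4\ell(N+1)/N\}$,

$$
\mathbb E\Gamma\le10\ell\,\theta(1+\rho)\le10\ell(8\ell+\rho).
$$

By (4),

$$
p\le5\alpha+\mathbb E[\Gamma\mathbf 1_A/\Lambda]\le5\alpha+\alpha\,\mathbb E\Gamma.
$$

As $\ell\ge1$, this proves (6). ∎

### C. Proof of Theorem 2

Put

$$
G_N=\frac{\sum_{i\le T}z_i}{\sigma\sqrt T},\qquad Z_N=\frac{\sum_{i\le N}z_i}{\sigma\sqrt T}.
$$

Then $Z_N$ is a function of the mean of the log, and $(G_N,Z_N)\Rightarrow(G,Z)$ with $Z=G+H/\sqrt\rho$.

Define the continuous function $r(c)>0$ by $\Phi(c+r(c))-\Phi(c-r(c))=\alpha$, and let $S=\{|G-Z|\le r(Z)\}$. The interval with center $Z$ and radius $|G-Z|$ has endpoints $G$ and $G+2H/\sqrt\rho$. Hence $\mathbb P(S)=\beta(\alpha,\rho)$.

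**Step 1: find the limit of $\Lambda$.** For $n$ i.i.d. terms with $U_n=\sum_i z_i/(\sigma\sqrt n)$,

$$
\sigma\sqrt n\int_I\prod_i(1+\lambda z_i)\,d\lambda=\sqrt{2\pi}\,e^{U_n^2/2}+o_P(1).
$$

To see this, substitute $\lambda=u/(\sigma\sqrt n)$. The log of the product is $uU_n-u^2/2+o_P(1)$, uniformly for bounded $u$. On the bounded range of $v=\lambda z_i$, we have $\log(1+v)\le v-c_0v^2$ for some $c_0>0$. With probability tending to one, the integrand is therefore dominated by $e^{uU_n-c_0u^2/2}$, which controls the tails.

Applying this to $f_0$ and $f_T$ gives $(Z_N,\Lambda)\Rightarrow(Z,\Lambda_\infty)$, where

$$
\Lambda_\infty=\sqrt{1+\rho}\,\exp\Big(\frac{\rho Z^2}{2(1+\rho)}-\frac{\rho(Z-G)^2}2\Big).
$$

By Bayes' formula, $\Lambda_\infty$ is the density of $G$ given $Z$, divided by $\varphi(G)$. Consequently $\mathbb E[\mathbf 1_S/\Lambda_\infty\mid Z]=\alpha$.

**Step 2: prove the upper bound.** We have $S=\{\Lambda_\infty\ge\gamma(Z)\}$, where

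$$
\gamma(c)=\sqrt{1+\rho}\,\exp\Big(\frac{\rho c^2}{2(1+\rho)}-\frac{\rho\, r(c)^2}2\Big).
$$

This function is continuous, and it is bounded because $r(c)\ge|c|-\Phi^{-1}(1-\alpha)$. The inequality $\mathbf 1_A\le\gamma\mathbf 1_A/\Lambda+(1-\gamma/\Lambda)_+$ and (4) give

$$
p\le\alpha\,\mathbb E\gamma(Z_N)+\mathbb E\big(1-\gamma(Z_N)/\Lambda\big)_+ .
$$

The right side does not depend on the rule. By Step 1, it converges to

$$
\alpha\,\mathbb E\gamma(Z)+\mathbb E\big[(1-\gamma(Z)/\Lambda_\infty)\mathbf 1_S\big]=\mathbb P(S).
$$

**Step 3: build a rule that fails on a prescribed interval.** Fix $c>0$ and $V=[c-r',c+r']$ with $0<r'<r(c)$. We construct a rule that does not consult the log and satisfies

$$
\mathbb P(G_N\in V,\ \mu^*\in\mathcal C_T)\to0.\tag{11}
$$

Since $P$ is fixed, $\mu^*$ and $\sigma$ may be used as constants.

Because $\mathbb P(G\in V)<\alpha$, there is a smooth $\Psi>0$ with $\Psi>1/\alpha$ on $V$ and $\mathbb E\Psi(G)<1$. Take it symmetric and unimodal about $c$, and constant outside a compact set. Define

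$$
F(s,x)=\log\mathbb E\Psi(x+\sqrt{1-s}\,G),\qquad0\le s\le1.
$$

Its derivatives of each order are bounded, and $F_s+\frac12(F_{xx}+F_x^2)=0$. Convolution preserves symmetric unimodality, so $F(0,\cdot)$ is nondecreasing on $(-\infty,c]$. Since $F(0,0)<0$, there is $\varepsilon>0$ with $F(0,-d)\le0$ for all $d\ge-\varepsilon$.

Write candidates as $\mu=\mu^*-\sigma d/\sqrt T$, and fix $d_0>\max\{0,\ell+1-\min V\}$. For $d\in[-\varepsilon,d_0]$, set

$$
X_t=\frac{\sum_{i\le t}(y_i-\mu)}{\sigma\sqrt T}-d,\qquad
\lambda_t(\mu)=\frac{F_x\big(\frac{t-1}T,X_{t-1}\big)}{\sigma\sqrt T}.
$$

Then $X_0=-d$ and $X_T=G_N$. Taylor expansion and the equation for $F$ give, in each round,

$$
\log(1+F_x\Delta X)=\Delta F+F_s\big((\Delta X)^2-1/T\big)+O(T^{-3/2}).
$$

Summing over rounds, uniformly in $d\in[-\varepsilon,d_0]$,

$$
\log M_T(\mu)=\log\Psi(G_N)-F(0,-d)
+\frac1T\sum_{t\le T}F_s\Big(\tfrac{t-1}T,X_{t-1}\Big)\Big(\frac{z_t^2}{\sigma^2}-1\Big)+O(T^{-1/2}).
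$$

For each $d$, the summands are bounded martingale differences in the natural filtration of $(z_t)$. Their average therefore tends to zero in probability. It is also Lipschitz in $d$, with a deterministic constant independent of $T$, so the convergence is uniform in $d$. Thus, on $\{G_N\in V\}$ and outside an event of vanishing probability, all these candidates have wealth exceeding $1/\alpha$ by a fixed margin.

For $d>d_0$, use the constant stake $1/(\sigma\sqrt T)$. Its wealth increases in $d$, and at $d_0$ its logarithm is $G_N+d_0-\frac12+o_P(1)$. These candidates are therefore rejected too. For $d<-\varepsilon$, stake zero.

All stakes are $O(T^{-1/2})$, hence admissible for large $T$. On the event just described, the certificate's lower endpoint is at least $\mu^*+\varepsilon\sigma/\sqrt T$. This proves (11). The case $c<0$ follows by replacing $y$ with $1-y$.

**Step 4: select the rule from the log.** Round $Z_N$ to a finite grid of nonzero values $c$. Use the rule of Step 3 for that $c$, with $r'=(1-\varepsilon')r(c)$. There are finitely many rules, so (11) holds for all of them simultaneously. The limit inferior of the miscoverage is at least

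$$
\mathbb P\big(|G-\hat Z|\le(1-\varepsilon')r(\hat Z)\big),
$$

where $\hat Z$ is the rounded value of $Z$. As the grid becomes finer and wider and $\varepsilon'\to0$, this tends to $\mathbb P(S)$. Since the miscoverage is at most $p$, Step 2 completes the proof of (7).

**Step 5: prove the remaining claims.** Let $\Delta(u)=\Phi^{-1}(u+\alpha)-\Phi^{-1}(u)$. By symmetry, we may condition on $H>0$ in (7). Conditioning also on $\Phi(G)=u$ gives

$$
\beta(\alpha,\rho)=\alpha+\int_0^{1-\alpha}\mathbb P\big(|H|\le\tfrac12\sqrt\rho\,\Delta(u)\big)\,du .
$$

Now $\mathbb P(|H|\le x)\le x\sqrt{2/\pi}$ and $\int_0^{1-\alpha}\Delta=2\varphi(\Phi^{-1}(\alpha))$. This gives (8), and dominated convergence gives its sharpness as $\rho\to0$.

If $T=N$, a rule may stop betting after any fixed fraction of the log. Both suprema therefore have limit inferior at least $\beta(\alpha,\rho)$ for every $\rho$. By (7), this tends to one as $\rho\to\infty$. ∎

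### D. Proof of Proposition 1

Given the log, the stake at $\mu^*$ in the preceding construction is a function $\lambda(B)$ of the set $B$ of trials already replayed. For large $T$, it satisfies $|\lambda(B)|<1-\delta$. That construction crosses the threshold with a margin, so it suffices to approximate any such function arbitrarily well by CW.

**Step 1: encode the subsets.** Since $y$ has no atoms, the $n=2^N$ sums $\sum_{i\in B}z_i^2$ are almost surely distinct. List them as $q_1<\dots<q_n$, with corresponding subsets $B_1,\dots,B_n$. Put

$$
b_j=n+1-j,\qquad c_n=0,\qquad c_j=c_{j+1}+\tfrac12(q_j+q_{j+1}).
$$

Then

$$
(c_j-b_jq_i)-(c_{j+1}-b_{j+1}q_i)=\tfrac12(q_j+q_{j+1})-q_i,
$$

which is negative for $j<i$ and positive for $j\ge i$. Hence $j\mapsto c_j-b_jq_i$ has its unique maximum at $j=i$.

**Step 2: build the bank.** For a large integer $\omega$, include $\lceil e^{\eta\omega c_j}\rceil$ copies of a simulator with

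$$
\sigma_j^2=\frac1{2\omega b_j},\qquad\mu_j=\mu^*+\frac{\sigma_j^2\lambda(B_j)}\kappa .
$$

For large $\omega$, these are the moments of a law on $[0,1]$. After $B_i$ has been replayed in any order, the total unnormalized trust of type $j$ has logarithm

$$
\eta\omega(c_j-b_jq_i)+O(\log\omega).
$$

By Step 1, the trust outside type $i$ is exponentially small in $\omega$. Therefore $(m_t-\mu^*)/v_t\to\lambda(B_i)/\kappa$ and $(m_t-\mu^*)^2/v_t\to0$ as $\omega\to\infty$. The stake (2) converges to $\lambda(B_i)$ for each of the finitely many subsets. Taking the least $\omega$ that achieves the required accuracy gives a calibrated bank. ∎

### E. Proof of Theorem 3

It suffices to take $T=N$.

**Step 1: treat the first half.** Apply (6) to the first $\lfloor N/2\rfloor$ rounds, whose reuse ratio is at most one. The probability of crossing in those rounds is at most $95\alpha\ell^2$.

**Step 2: treat a short block of later rounds.** Define

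$$
\xi_t=\sup_{\lambda\in I}\frac1t\sum_{i\le t}\log(1+\lambda z_i).
$$

By (9), $M_t\le e^{t\xi_t}$ for every calibration. Applying (3) to $y_i/\mu^*$ and to $(1-y_i)/(1-\mu^*)$ gives $\mathbb P(n\xi_n\ge u)\le2e^{-u}$.

We use the reverse-martingale device of [15]. The bounded variable $\xi_t$ is a supremum of sample averages, which may be restricted to rational $\lambda$ in the interior of $I$. It is therefore a reverse submartingale in the exchangeable filtration. Doob's inequality, applied to $(n\xi_t-u+1)_+$, gives

$$
\mathbb P\Big(\max_{n\le t\le N}n\xi_t\ge u\Big)\le\mathbb E(n\xi_n-u+1)_+\le2e^{1-u}.
$$

A crossing at some $t\in[n,(1+1/\ell)n]$ implies $n\xi_t\ge\ell^2/(\ell+1)\ge\ell-1$. Its probability is thus at most $2e^2\alpha\le15\alpha$.

**Step 3: sum over blocks.** Since $(1+1/\ell)^\ell\ge2$, at most $\lceil\ell\rceil\le2\ell$ such blocks cover the integers in $(N/2,N]$. Hence $p\le95\alpha\ell^2+30\alpha\ell\le125\alpha\ell^2$. ∎

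### F. Proof of Proposition 2

**Step 1: reduce to a Brownian bridge.** With $K=1$, the stake $\lambda$ at $\mu^*$ is constant. Suppose $\sigma\sqrt N\lambda=b(Z_N)+o_P(1)$, where $b$ is continuous and nonzero away from zero. By Donsker's theorem and Taylor expansion, the process $\log M_{\lfloor sN\rfloor}$ converges weakly to

$$
b(W_1)W_s-\tfrac12b(W_1)^2s,\qquad0\le s\le1,
$$

where $W$ is a standard Brownian motion. Given $W_1=x\ne0$, this is a Brownian bridge from $0$ to $bx-b^2/2$ with variance rate $b^2$, where $b=b(x)$. Its maximum has a continuous law, so the reflection principle gives

$$
p\to\int\exp\Big(-\frac{2\ell\,(\ell-bx+b^2/2)_+}{b^2}\Big)\varphi(x)\,dx.\tag{12}
$$

**Step 2: prove (i).** Moment matching gives $b(x)=x$, so (12) equals

$$
2(1-\Phi(a))+2\int_0^ae^{\ell-2\ell^2/x^2}\varphi(x)\,dx .
$$

The first term is $2\alpha g(a)$. The substitution $u=2\ell/x-x$ turns the second into

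$$
\alpha\int_0^\infty\varphi(u)\Big(1-\frac u{\sqrt{u^2+4a^2}}\Big)du=\alpha\big[\tfrac12-g(2a)\big].
$$

The function $g(u)=\int_0^\infty e^{-uv}\varphi(v)\,dv$ is strictly convex. Hence $2g(a)-g(2a)<g(0)=\frac12$, which proves (i).

**Step 3: prove (ii).** Take

$$
\mu_1=\mu^*+\frac{2\ell\sigma}{Z_N\sqrt N},\qquad\sigma_1^2=\min\{\sigma^2,\mu_1(1-\mu_1)\}.
$$

Use any simulator on the event that $Z_N=0$ or $\mu_1\notin(0,1)$, whose probability vanishes. Then $b(x)=2\ell/x$, and the exponential in (12) equals $\min\{1,\alpha e^{x^2/2}\}$. The range $|x|\le a$ alone contributes $2\alpha\sqrt{\ell/\pi}$. ∎
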